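\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\lemref}[1]{Lemma~\ref{lem:#1}}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\VCSP}{VCSP}

\begin{document}

\title{Skew Submodularity Characterises\\ Tractable Finite-Valued CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the tractable finite-valued constraint languages explicitly on every finite domain. A core language is solved by linear programming if its functions are skew submodular with respect to some partial order, and it is NP-hard otherwise. Skew submodularity extends skew bisubmodularity and involves only two variables at a time. We also show that every maximal tractable core language consists of exactly those functions whose Lov\'asz extension is convex over a suitable simplicial complex.
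\end{abstract}

\section{Introduction}
A basic question in combinatorial optimisation is which discrete functions can be minimised efficiently. Given a set $\Gamma$ of rational-valued functions on powers of a finite set $D$, the {\em valued constraint satisfaction problem} $\VCSP(\Gamma)$ asks to minimise a non-negatively weighted sum of functions from $\Gamma$, each applied to some of the variables. It suffices to consider {\em cores}, that is, sets $\Gamma$ for which no element of $D$ is redundant. For $|D|=2$, the tractable cores consist of submodular functions \cite{CCJK}. For $|D|=3$, they consist of functions that are submodular on a chain or of {\em skew bisubmodular} functions \cite{HKP}. Huber and Krokhin \cite{HK} proved that skew bisubmodularity, like submodularity \cite{Lovasz}, is equivalent to the convexity of a Lov\'asz extension.

For arbitrary $D$, Thapper and \v{Z}ivn\'y \cite{TZ}, building on \cite{KTZ}, proved a dichotomy: $\VCSP(\Gamma)$ is solved by its basic linear programming relaxation if $\Gamma$ has a binary commutative fractional polymorphism, and is NP-hard otherwise. They also showed that this can be tested in polynomial time for cores. Their criterion asks for a probability distribution on operations that satisfies one inequality for every pair of tuples, and it does not say what the tractable functions look like. Explicit descriptions are known in special cases, among them $\{0,1\}$-valued functions on four elements \cite{JKT}, languages containing all unary functions \cite{KZ}, and minimum 0-extension problems \cite{DK,Hirai16}. In connection with the last of these, Hirai developed Lov\'asz extensions over modular semilattices and oriented modular graphs \cite{Hirai18}.

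In this paper we give an explicit description, and a Lov\'asz extension, for all tractable cores on all finite domains. The main step is a local-to-global principle: for an arbitrary partial order, certain inequalities in one and two variables force the existence of a commutative fractional polymorphism. Such principles were known for particular operations, see \cite{AFN,HKP,JKT,Topkis,WZ}. Here no operations are given in advance, and we obtain them from a variational problem on the circle.

\subsection{Notation and Definitions}
Fix a finite set $D$ of at least two {\em labels}, and let $[n]:=\{1,\dots,n\}$. For a finite set $X$, let $\PP(X)\subseteq\RR^X$ be the set of probability distributions on $X$, and let $\delta_x$ be the point mass at $x$. For $f:X\to\RR$ and $p\in\RR^X$ we write $f(p):=\sum_x p(x)f(x)$. Operations and partial orders on $D$ are extended to tuples component-wise.

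A {\em language} is a possibly infinite set $\Gamma$ of functions $f:D^n\to\RR$, where $n$ may vary. A $k$-ary {\em fractional polymorphism} of $\Gamma$ is a probability distribution $\omega$ on operations $g:D^k\to D$ such that
$$\sum_g\omega(g)f(g(\ba^1,\dots,\ba^k))\le\tfrac1k\bigl(f(\ba^1)+\dots+f(\ba^k)\bigr)$$
for all $f\in\Gamma$ and all tuples $\ba^1,\dots,\ba^k$. We call $\Gamma$ {\em commutative} if it has a binary fractional polymorphism supported on commutative operations. As in \cite{TZ}, $\Gamma$ is a {\em core} if all its unary fractional polymorphisms are supported on permutations.

A {\em unary restriction} of $f$ is obtained by fixing all arguments but one. A {\em binary restriction} is obtained by fixing all but two, which may be taken in either order. For $h:D^2\to\RR$ put
$$\Delta_h(ab,cd):=h(a,c)+h(b,d)-h(a,d)-h(b,c).$$

\begin{definition}[Skew Submodularity]\label{def:skew}
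A {\em skew order} $(\prec,m)$ consists of a partial order $\prec$ on $D$ and a distribution $m_{ab}\in\PP(D)$ for each incomparable pair $\{a,b\}$, such that some $u_0:D\to\RR$ satisfies $2u_0(m_{ab})<u_0(a)+u_0(b)$ for all these pairs. A function $f:D^n\to\RR$ is {\em skew submodular} for $(\prec,m)$ if its binary restrictions $h$ and its unary restrictions $u$ satisfy
\begin{align}
\Delta_h(ab,cd)&\le 0 &&\text{whenever } a\prec b \text{ and } c\prec d,\label{eq:S1}\\
2u(m_{ab})&\le u(a)+u(b) &&\text{whenever $a$ and $b$ are incomparable.}\label{eq:S2}
\end{align}
\end{definition}

For a lattice and $m_{ab}=\frac12(\delta_{a\wedge b}+\delta_{a\vee b})$ this is submodularity \cite{Topkis}. For $D=\{-\alpha,0,1\}$ with $0\prec-\alpha$, $0\prec1$ and $m_{-\alpha,1}=\frac{1+\alpha}2\delta_0+\frac{1-\alpha}2\delta_1$ it is $\alpha$-bisubmodularity \cite{HKP}. For $0\prec1,\dots,0\prec k$ and $m_{ab}=\delta_0$ it is $k$-submodularity \cite{WZ}.

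A {\em section} of $f$ is a function of one variable $x$ obtained by substituting either $x$ or a label for each argument. Let $U(\Gamma)$ be the cone of finite non-negative combinations of sections of functions in $\Gamma$.

\begin{definition}[Edge-Submodularity]
An {\em edge} of $\Gamma$ is a two-element set of the form $\argmin u$ with $u\in U(\Gamma)$. We call $\Gamma$ {\em edge-submodular} if its edges can be oriented so that $\Delta_h(ab,cd)\le0$ for all arcs $a\to b$, $c\to d$ and all binary restrictions $h$ of functions in $\Gamma$.
\end{definition}

A {\em complex of chains} in $(D,\prec)$ is a family $K$ of chains that contains all singletons and is closed under taking subsets. Put $|K|:=\{p\in\PP(D)\mid\supp p\in K\}$. We identify $a\in D$ with $\delta_a\in|K|$.

\begin{definition}[Lov\'asz Extension]
The {\em Lov\'asz extension} of $f:D^n\to\RR$ is the function $f^L:|K|^n\to\RR$ given by $f^L(\bx):=f(\lambda_\bx)$, where $\lambda_\bx\in\PP(D^n)$ has marginals $x_1,\dots,x_n$ and is supported on a chain (see \lemref{lambda}).
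\end{definition}

\subsection{Results}
\begin{theorem}\label{thm:main}
For a core $\Gamma$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ is edge-submodular.
\item[(ii)] There is a skew order for which all functions in $\Gamma$ are skew submodular.
\item[(iii)] $\Gamma$ is commutative.
\end{enumerate}
If $\Gamma$ is finite and rational-valued, then $\VCSP(\Gamma)$ is solved by the basic linear programming relaxation when these conditions hold, and is NP-hard otherwise.
\end{theorem}
\begin{proof}
The implications (ii)$\Rightarrow$(iii), (iii)$\Rightarrow$(i) and (i)$\Rightarrow$(ii) are Lemmas~\ref{lem:comm}, \ref{lem:orient} and~\ref{lem:order}. The last sentence follows from Corollary~\ref{cor:round} and \lemref{hard}.
\end{proof}

The dichotomy in terms of (iii) is the theorem of \cite{KTZ,TZ}; our contribution is its equivalence with (i) and (ii). We do not use that theorem, so we also obtain a new proof of it. Condition (i) is checked by solving one linear program for each pair of labels and then finding the components of a graph with fewer than $|D|^2$ vertices. Two-element sets of minimisers also play a central role in \cite{HKP,JKT,KZ,TZ}, where they come from functions expressed with auxiliary variables. Condition (i) involves no auxiliary variables.

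We call a core {\em maximal} if it is inclusion-maximal among the commutative languages on $D$.

\begin{theorem}\label{thm:lovasz}
Every commutative core is contained in a maximal core. For every maximal core $\Lambda$ there are
\begin{itemize}
\item a skew order $(\prec,m)$ and a complex of chains $K$ in $(D,\prec)$,
\item a continuous map $\beta:\PP(D)\to|K|$ that fixes $|K|$ pointwise, and
\item idempotent commutative operations $g_1\preceq\dots\preceq g_r$, where $r\le|D|^3$, with positive weights $w_1,\dots,w_r$ of sum $1$,
\end{itemize}
such that the following are equivalent for all $n$ and all $f:D^n\to\RR$.
\begin{enumerate}
\item[(a)] $f\in\Lambda$.
\item[(b)] $f$ is skew submodular for $(\prec,m)$.
\item[(c)] $f^L(\beta(\mu_1),\dots,\beta(\mu_n))\le f(\mu)$ for every $\mu\in\PP(D^n)$ with marginals $\mu_1,\dots,\mu_n$.
\item[(d)] $f^L$ is convex, in the sense that for all $\bx,\by\in|K|^n$ and $t\in[0,1]$,
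$$f^L\bigl(\beta((1-t)\bx+t\by)\bigr)\le(1-t)f^L(\bx)+tf^L(\by),$$
where $\beta$ is applied component-wise.
\item[(e)] $\sum_{j=1}^r w_jf(g_j(\ba,\bb))\le\frac12(f(\ba)+f(\bb))$ for all $\ba,\bb\in D^n$.
\end{enumerate}
\end{theorem}

The model for this theorem is \cite{HK}. There $|K|$ is the interval $[-\alpha,1]$, the map $\beta$ takes a distribution to its mean, (d) is ordinary convexity, and the operations are $\wedge_0\preceq\vee_0\preceq\vee_1$. In general $|K|$ is not a convex set, and we make no claim about minimisation in the oracle model. Theorem~\ref{thm:lovasz} is proved in Section~\ref{sec:lovasz}. In Section~\ref{sec:small} we deduce that the four-element domain requires exactly six partial orders.

\section{Tractability of Skew Submodular Functions}
Fix a skew order, and let $\CC_n$ be the polyhedral cone of $n$-ary skew submodular functions. Adding dummy arguments preserves skew submodularity. We call $f\in\CC_n$ {\em strict} if all the inequalities \eqref{eq:S1} and \eqref{eq:S2} are strict.

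Let $\rho:D\to\RR$ be injective and increasing with respect to $\prec$. For large $M$ the function
\begin{equation}\label{eq:sn}
s_n(\ba):=M\sum_{i}u_0(a_i)-\sum_{i<j}\rho(a_i)\rho(a_j)
\end{equation}
is strict. Hence $\CC_n$ has non-empty interior, and this interior is the set of strict functions.

\begin{lemma}\label{lem:strict}
The minimisers of a strict unary function form a chain. If $\{a\}$, $\{b\}$ and $\{a,b\}$ are the sets of minimisers of three functions in $\CC_1$, then these functions can be chosen strict.
\end{lemma}
\begin{proof}
Two incomparable minimisers $a,b$ of a strict $u$ would give $u(m_{ab})<\min u$, which is impossible. For the second statement, call the three functions $u_a,u_b,u_{ab}$. Add a non-negative multiple of $u_a$ or $u_b$ to $u_0$ to obtain a strict $u_1$ with $u_1(a)=u_1(b)$. Then add a small positive multiple of $u_1$ to each of the three functions.
\end{proof}

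\subsection{From Local Inequalities to Operations}
The next lemma is the heart of the paper. We let labels vary around a circle and minimise a smoothed cost. By \eqref{eq:S2}, a minimiser can only jump between comparable labels. By \eqref{eq:S1}, moving its upward jumps relative to its downward jumps would reduce the cost, so it has no jumps at all. The last step follows an idea from the theory of reaction-diffusion equations, where derivatives of a non-constant equilibrium are used to show that it is unstable \cite{CH,Matano}.

\begin{lemma}\label{lem:circle}
For every $F\in\CC_N$ and $\ba,\bb\in D^N$ there is a commutative operation $g$ with $2F(g(\ba,\bb))\le F(\ba)+F(\bb)$.
\end{lemma}
\begin{proof}
Put $v(j):=\{a_j,b_j\}$ and $I:=\{v(j)\mid j\in[N]\}$. By adding $N$ dummy arguments and passing to $(\ba,\ba)$ and $(\bb,\bb)$, we may assume that each $i\in I$ equals $v(j)$ for at least two $j$. As there are finitely many operations, it suffices to treat $F+\eps s_N$ for all $\eps>0$, so we may assume that $F$ is strict. For every $z\in D^I$ there is a commutative $g$ with $g(a_j,b_j)=z_{v(j)}$ for all $j$. We therefore have to show that
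\begin{equation}\label{eq:goal}
F^*:=\min_{z\in D^I}F(z_{v(1)},\dots,z_{v(N)})\le\tfrac12(F(\ba)+F(\bb)).
\end{equation}

\noindent{\bf The energy:}
Let $\TT:=\RR/\mathbb Z$. Write each $i\in I$ as $\{i^0,i^1\}$, where possibly $i^0=i^1$. Put $\varphi_j:=0$ if $a_j=v(j)^0$ and $\varphi_j:=\frac12$ otherwise. Fix a positive integer $q$, let $\kappa$ be the multiple of $(2+\cos2\pi t)^q$ with integral $1$ over $\TT$, and put $\kappa_j(t):=\kappa(t+\varphi_j)$. Each $\kappa_j$ is a strictly positive trigonometric polynomial. For $p_1,\dots,p_N\in\RR^D$ let
$$Q(p_1,\dots,p_N):=\sum_{\bc\in D^N}F(\bc)\prod_{j=1}^Np_j(c_j).$$
Let $\mathcal X$ be the set of families $\xi=(\xi_i)_{i\in I}$ of measurable maps $\xi_i:\TT\to\PP(D)$, up to null sets. For $\xi\in\mathcal X$ define
\begin{align*}
p_j(t)&:=(\kappa_j*\xi_{v(j)})(t)=\int_\TT\kappa_j(t-s)\,\xi_{v(j)}(s)\,ds\in\PP(D),\\
E(\xi)&:=\int_\TT Q(p_1(t),\dots,p_N(t))\,dt.
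\end{align*}
The set $\mathcal X$ is closed, bounded and convex in $L^2$, hence weakly compact. The energy $E$ is a continuous function of finitely many Fourier coefficients of $\xi$. So $E$ has a minimiser $\xi$, which we fix. We will show that every $\xi_i$ is constant.

Let $Q_j^t(e)$ be the value of $Q(p_1(t),\dots,p_N(t))$ with the $j$th argument replaced by $e$. For $j\ne k$, let $Q_{jk}^t(e,e')$ be its value with the $j$th and $k$th arguments replaced by $e$ and $e'$. These are averages of unary and binary restrictions of $F$. Thus $a\mapsto Q_j^t(\delta_a)$ is strict, and
\begin{equation}\label{eq:neg}
Q_{jk}^t(\delta_b-\delta_a,\delta_d-\delta_c)<0\qquad\text{whenever } a\prec b\text{ and }c\prec d.
\end{equation}
For $i\in I$ and $s\in\TT$ define $G_{i,s}:D\to\RR$ by
$$G_{i,s}(a):=\sum_{j:\,v(j)=i}\int_\TT\kappa_j(t-s)\,Q_j^t(\delta_a)\,dt.$$
This function is strict, so $\argmin G_{i,s}$ is a chain by \lemref{strict}. For bounded measurable $\eta_i:\TT\to\RR^D$, the multilinearity of $Q$ gives
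\begin{multline}\label{eq:expand}
E(\xi+\tau\eta)=E(\xi)+\tau\sum_{i\in I}\int_\TT G_{i,s}(\eta_i(s))\,ds\\
+\frac{\tau^2}2\sum_{j\ne k}\int_\TT Q_{jk}^t\bigl((\kappa_j*\eta_{v(j)})(t),(\kappa_k*\eta_{v(k)})(t)\bigr)\,dt+O(\tau^3).
\end{multline}

\noindent{\bf Each $\xi_i$ is a step function:}
Fix $i$. Each $G_{i,s}(a)$ is a trigonometric polynomial in $s$, and two such polynomials are either identical or agree at finitely many points. So finitely many points cut $\TT$ into open arcs on each of which $\argmin G_{i,s}$ is constant. Let $J$ be one of these arcs, let $B$ be the set of minimisers on it, and let $b\in B$. We claim that $\xi_i=\delta_b$ almost everywhere on $J$.

Otherwise there is $a\ne b$ with $\xi_i(s)(a)>0$ on a subset of $J$ of positive measure. Put $\eta_i(s):=\xi_i(s)(a)\cdot(\delta_b-\delta_a)$ for $s\in J$, and let $\eta$ vanish elsewhere and in all other components. Then $\xi+\tau\eta\in\mathcal X$ for $\tau\in[0,1]$. If $a\notin B$, the linear term in \eqref{eq:expand} is negative. If $a\in B$, the linear term is zero and $a,b$ are comparable. For $v(j)=i$, the vector $(\kappa_j*\eta_i)(t)$ is a positive multiple of $\delta_b-\delta_a$, and there are at least two such $j$. So in this case the quadratic term is negative by \eqref{eq:neg}. Both cases contradict the minimality of $\xi$, and the claim follows.

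Thus $\xi_i$ is a step function whose values are point masses. If it jumps from $\delta_a$ to $\delta_b$ at $s$, then $a,b\in\argmin G_{i,s}$ by continuity, so $a$ and $b$ are comparable. Put $e_{i,s}:=\delta_b-\delta_a$. Let $S_i^+$ be the set of jump points with $a\prec b$, and $S_i^-$ the set of those with $b\prec a$.

\smallskip
\noindent{\bf There are no jumps:}
Suppose that some $\xi_i$ is not constant. It returns to its initial value around the circle, so both $S_i^+$ and $S_i^-$ are non-empty. In all components of $\xi$, move every upward jump by $\sigma$ and every downward jump by $\tau$. For small $|\sigma|$ and $|\tau|$ the jumps of each component keep their cyclic order, and we obtain an element of $\mathcal X$. Let $\Phi(\sigma,\tau)$ be its energy. The move replaces $p_j(t)$ by
$$p_j(t)-\sum_{s\in S^+_{v(j)}}e_{v(j),s}\int_s^{s+\sigma}\kappa_j(t-y)\,dy-\sum_{s\in S^-_{v(j)}}e_{v(j),s}\int_s^{s+\tau}\kappa_j(t-y)\,dy.$$
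This expression is smooth in $(\sigma,\tau)$, and its mixed derivative is zero. Hence $\Phi$ is smooth, and $\Phi_{\sigma\tau}(0,0)$ equals
$$\sum_{j\ne k}\ \sum_{s\in S^+_{v(j)}}\ \sum_{s'\in S^-_{v(k)}}\int_\TT\kappa_j(t-s)\,\kappa_k(t-s')\,Q_{jk}^t(e_{v(j),s},e_{v(k),s'})\,dt.$$
Every term pairs an upward jump with a downward jump, so it is positive by \eqref{eq:neg}. There is at least one term, because $v(j)=v(k)=i$ for some $j\ne k$. So $\Phi_{\sigma\tau}(0,0)>0$.

Moving all jumps by the same amount is a rotation of the circle, which does not change the energy. Therefore $\Phi_\sigma+\Phi_\tau=0$ near the origin, and
$$\Phi_{\sigma\sigma}(0,0)=-\Phi_{\sigma\tau}(0,0)<0.$$
This is impossible, since $\Phi$ has a minimum at $(0,0)$.

\smallskip
\noindent{\bf Conclusion:}
Every $\xi_i$ is a constant point mass, so $\min E=F^*$, whatever the value of $q$. Now let $\zeta_i$ equal $\delta_{i^0}$ on $[0,\frac12)$ and $\delta_{i^1}$ on $[\frac12,1)$. As $q\to\infty$, the kernel $\kappa$ concentrates at $0$. So $(\kappa_j*\zeta_{v(j)})(t)$ tends to $\delta_{a_j}$ for $t\in(0,\frac12)$ and to $\delta_{b_j}$ for $t\in(\frac12,1)$. By dominated convergence $E(\zeta)\to\frac12(F(\ba)+F(\bb))$, and \eqref{eq:goal} follows.
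\end{proof}

\begin{lemma}\label{lem:comm}
For every skew order, the language $\bigcup_n\CC_n$ is commutative.
\end{lemma}
\begin{proof}
Take finitely many triples $(f_l,\ba^l,\bb^l)$, each consisting of a skew submodular function and two tuples of its arity. For any weights $c_l\ge0$, the sum $\sum_lc_lf_l$, taken on disjoint sets of arguments, is skew submodular. By \lemref{circle} there is a commutative $g$ with
$$\sum_lc_l\bigl(2f_l(g(\ba^l,\bb^l))-f_l(\ba^l)-f_l(\bb^l)\bigr)\le0.$$
By the minimax theorem, some distribution on commutative operations satisfies the fractional polymorphism inequality for all the chosen triples. These inequalities define closed subsets of a compact simplex, so one distribution satisfies them for all triples.
\end{proof}

\subsection{Orientation of the Edges}
\begin{lemma}\label{lem:core}
If $\Gamma$ is a core, then for every $a\in D$ there is $u_a\in U(\Gamma)$ with $\argmin u_a=\{a\}$.
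\end{lemma}
\begin{proof}
Otherwise the convex cone $\{(u(b)-u(a))_{b\ne a}\mid u\in U(\Gamma)\}$ misses the open positive orthant. By separation there is $p\in\PP(D\setminus\{a\})$ with $u(p)\le u(a)$ for all $u\in U(\Gamma)$. Consider the random map that sends $a$ to a label drawn from $p$ and fixes all other labels. It is a unary fractional polymorphism: given $f\in\Gamma$ and a tuple, use the section in which the occurrences of $a$ in the tuple are replaced by the variable. It is not supported on permutations, a contradiction.
\end{proof}

\begin{lemma}\label{lem:orient}
A commutative core $\Gamma$ has a binary fractional polymorphism supported on idempotent commutative operations, and it is edge-submodular.
\end{lemma}
\begin{proof}
Let $\omega$ witness that $\Gamma$ is commutative, and put $\pi_g(x):=g(x,x)$. The distribution of $\pi_g$ is a unary fractional polymorphism, so $\pi_g$ is a permutation for $g\in\supp\omega$. For $f\in\Gamma$ we have $\sum_g\omega(g)f(\pi_g(\ba))\le f(\ba)$. The two sides have the same sum over $\ba$, so equality holds for all $\ba$. Expanding the square now gives
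$$\sum_\ba\sum_g\omega(g)\bigl(f(\pi_g(\ba))-f(\ba)\bigr)^2=0.$$
Thus $f$ is invariant under each $\pi_g$, and we may replace $g$ by the idempotent commutative operation $\pi_g^{-1}\circ g$. Then $\omega$ is also a fractional polymorphism of all sections and restrictions.

Let $\{a,b\}=\argmin u$ be an edge. Applying $\omega$ to $u$ shows that $g(a,b)\in\{a,b\}$ for all $g\in\supp\omega$. Applying it to $u_a$ and $u_b$ shows that both values have probability $\frac12$. Fix $g^*\in\supp\omega$ and orient the edge as $a\to b$ if $g^*(a,b)=a$.

For arcs $a\to b$ and $c\to d$, let $\gamma>0$ be the probability that $(g(a,b),g(c,d))=(a,c)$. Then $(b,d)$ also has probability $\gamma$, while $(a,d)$ and $(b,c)$ each have probability $\frac12-\gamma$. For a binary restriction $h$, the inequality for the tuples $(a,d)$ and $(b,c)$ reads
$$\gamma\bigl(h(a,c)+h(b,d)\bigr)+(\tfrac12-\gamma)\bigl(h(a,d)+h(b,c)\bigr)\le\tfrac12\bigl(h(a,d)+h(b,c)\bigr).$$
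This says that $\gamma\Delta_h(ab,cd)\le0$.
\end{proof}

The next lemma is a standard gadget argument, compare \cite{JKT,KZ}. We use the following fact from \cite{CCJK,HKP}, see \cite[Lemma~2 and Proposition~3]{TZ}. Let $\Gamma$ be a finite rational-valued core. Suppose that a binary function whose set of minimisers is $\{(a,b),(b,a)\}$, with $a\ne b$, can be obtained from $\Gamma$ by substituting labels and variables, taking non-negative rational combinations and minimising over variables. Then $\VCSP(\Gamma)$ is NP-hard.

\begin{lemma}\label{lem:hard}
If a finite rational-valued core $\Gamma$ is not edge-submodular, then $\VCSP(\Gamma)$ is NP-hard.
\end{lemma}
\begin{proof}
Form a graph on the ordered pairs $ab$ for which $\{a,b\}$ is an edge, joining $ab$ and $cd$ if $\Delta_h(ab,cd)<0$ for some binary restriction $h$. Reversing all pairs is an automorphism of this graph. Since $\Delta_h(ab,dc)=-\Delta_h(ab,cd)$, an orientation witnesses edge-submodularity exactly when it is a union of components. If no component were its own reverse, we could choose one component from each reversed pair. So there is a path $e_0,\dots,e_k$ with $e_0=ab$ and $e_k=ba$.

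Take variables $x_0,\dots,x_k$. Confine $x_i$ to the two labels of $e_i$ by a large multiple of a function in $U(\Gamma)$, and call these labels $0$ and $1$, in the order given by $e_i$. By \lemref{core}, $U(\Gamma)$ provides every unary function on these two labels, up to an additive constant. Adding such functions to the restriction that joins $e_{i-1}$ and $e_i$, we obtain a constant plus a positive multiple of $|x_{i-1}-x_i|$. All coefficients can be taken rational, as they solve rational linear systems. Summing over $i$ and minimising over $x_1,\dots,x_{k-1}$ gives a function of $(x_0,x_k)$ whose minimisers are $(a,b)$ and $(b,a)$.
\end{proof}

\subsection{Construction of the Skew Order}
\begin{lemma}\label{lem:order}
Let $\Gamma$ be an edge-submodular core. Then all functions in $\Gamma$ are skew submodular for a skew order $(\prec,m)$ in which $\prec$ is the transitive closure of an orientation of the edges.
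\end{lemma}
\begin{proof}
Let $U:=U(\Gamma)$, let $V\subseteq\RR^D$ be its linear span, and let $U^\circ$ be its interior in $V$. Fix an orientation that witnesses edge-submodularity.

\smallskip
\noindent{\bf The order:}
For a binary restriction $h$ and an arc $c\to d$, the function $x\mapsto h(x,c)-h(x,d)$ lies in $V$. Along an arc $a\to b$ it increases by $-\Delta_h(ab,cd)\ge0$. Call an arc {\em active} if one of these functions increases strictly along it. A finite sum $\ell_0$ of these functions increases strictly along all active arcs. By \lemref{core}, $V$ separates the labels. So a small perturbation $\ell\in V$ of $\ell_0$ is injective and still increases along all active arcs.

If $a\to b$ is not active, then $\Delta_h(ab,cd)=0$ for all $h$ and all arcs $c\to d$. Exchanging the arguments of $h$ gives $\Delta_h(cd,ab)=0$ as well. Such arcs can therefore be reversed freely, and we orient them so that $\ell$ increases along them. The orientation is now acyclic. Let $\prec$ be its transitive closure. Summing $\Delta_h$ over the pairs of arcs of two directed paths gives \eqref{eq:S1}.

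\smallskip
\noindent{\bf The distributions:}
Regard each label $a$ as the linear functional $u\mapsto u(a)$ on $V$, and let $P$ be the convex hull of these functionals. By \lemref{core}, the labels are distinct vertices of $P$. We identify a face of $P$ with its vertex set, so the non-empty faces are the sets $\argmin u$ with $u\in V$. Call a face {\em inner} if $u$ can be chosen in $U^\circ$. A non-empty subface $\argmin u'$ of an inner face $\argmin u$ is inner, since it equals $\argmin(u+\eps u')$ for small $\eps>0$. One-dimensional inner faces are edges of $\Gamma$. Let $a$ and $b$ be incomparable.

{\em Case 1: no inner face contains both $a$ and $b$.} Then the polyhedral cone $W:=\{u\in\RR^D\mid a,b\in\argmin u\}$ is disjoint from $U^\circ$. A polyhedron that misses the relative interior of a convex set can be separated from that set by a hyperplane not containing the set \cite[Theorem~20.2]{Rockafellar}. As $0\in W\cap U$, there is $y\in\RR^D$ such that $u(y)\le0$ on $W$, $u(y)\ge0$ on $U$ and $u(y)>0$ on $U^\circ$. By Farkas' lemma, $y$ is a non-negative combination of the vectors $\delta_a-\delta_d$ and $\delta_b-\delta_d$ with $d\in D$. Hence
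$$m_{ab}:=\tfrac12(\delta_a+\delta_b)-\eps y$$
is a distribution for small $\eps>0$. Inequality \eqref{eq:S2} holds for it on $U$, and holds strictly on $U^\circ$.

{\em Case 2: some inner face contains $a$ and $b$.} Then the smallest face $B$ containing them is inner. The midpoint of $a$ and $b$ lies in the relative interior of this face. So there is a distribution $m_{ab}$ with support exactly $B$ such that $2u(m_{ab})=u(a)+u(b)$ for all $u\in V$.

Let $c$ minimise $\ell$ on $B$. Every other vertex of $B$ has a neighbour in $B$ with a smaller value of $\ell$, so $c\preceq d$ for all $d\in B$. As $a$ and $b$ are incomparable, $c\notin\{a,b\}$, and thus $\ell(c)<\ell(a),\ell(b)$. Put $w(d):=-e^{-R\ell(d)}$, which is the usual lifting for a pulling triangulation. For all large $R$,
$$2w(m_{ab})\le2m_{ab}(c)w(c)<w(a)+w(b).$$

All unary restrictions lie in $U$, so \eqref{eq:S2} holds in both cases. Choose $R$ large enough for all pairs in Case~2, and fix $u^\circ\in U^\circ$. For large $M$, the function $u_0:=w+Mu^\circ$ satisfies the strict inequalities required in Definition~\ref{def:skew}.
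\end{proof}

\section{Lov\'asz Extension for Maximal Cores}\label{sec:lovasz}
For $p\in\PP(D)$ supported on a chain and $\theta\in(0,1]$, let $q_\theta(p)$ be the least $a\in\supp p$ with $\sum_{b\preceq a}p(b)\ge\theta$.

\begin{lemma}\label{lem:lambda}
Let $K$ be a complex of chains and $\bx\in|K|^n$. Exactly one distribution $\lambda_\bx$ on $D^n$ has marginals $x_1,\dots,x_n$ and is supported on a chain. It is the distribution of $(q_\theta(x_1),\dots,q_\theta(x_n))$ for uniformly random $\theta$.
\end{lemma}
\begin{proof}
This tuple is non-decreasing in $\theta$ and has the right marginals. Conversely, a distribution on a chain is the distribution of a non-decreasing left-continuous step function from $(0,1]$ to $D^n$. The $i$th component of that function is non-decreasing and left-continuous with distribution $x_i$, so it equals $q_\theta(x_i)$.
\end{proof}

By compactness, the union of a nested family of commutative languages is commutative. A language that contains a core is a core. Zorn's lemma therefore gives the first sentence of Theorem~\ref{thm:lovasz}.

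For the rest of this section, fix a maximal core $\Lambda$. Let $\omega$ be the idempotent fractional polymorphism from \lemref{orient}, and let $(\prec,m)$ be the skew order from \lemref{order}. By \lemref{comm} and maximality,
\begin{equation}\label{eq:max}
\Lambda=\bigcup_n\CC_n.
\end{equation}
Maximality also shows that $\Lambda$ contains every function that admits $\omega$. So $\Lambda$ is closed under substituting labels and variables, and under minimising over variables. In particular $U(\Lambda)=\CC_1$.

Let $K$ consist of all subsets of the sets $\argmin u$, where $u\in\CC_1$ is strict. By Lemmas~\ref{lem:strict} and~\ref{lem:core}, $K$ is a complex of chains and contains every edge of $\Lambda$.

\subsection{Chains of Minimisers}
\begin{lemma}\label{lem:chain}
The minimisers of a strict function $f\in\CC_n$ form a chain.
\end{lemma}
\begin{proof}
Let $\ba\ne\bb$ be minimisers. Lowering $f$ slightly at both, we may assume that $\argmin f=\{\ba,\bb\}$. Then $g(\ba,\bb)\in\{\ba,\bb\}$ for all $g\in\supp\omega$. Lowering $f$ slightly further at $\ba$ alone keeps it in $\CC_n$, so $g(\ba,\bb)=\ba$ has probability at least $\frac12$. The same holds for $\bb$, so both probabilities are $\frac12$.

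Minimising $f$ over all variables but the $i$th shows that $\{a_i,b_i\}$ is a singleton or an edge. Hence $a_i$ and $b_i$ are comparable. If $\ba$ and $\bb$ are incomparable, there are thus $i$ and $j$ with $a_i\prec b_i$ and $b_j\prec a_j$. Apply $\omega$ to the function $s_2$ from \eqref{eq:sn} and the tuples $(a_i,b_j)$ and $(b_i,a_j)$. By commutativity the outcome is $(a_i,a_j)$ or $(b_i,b_j)$, each with probability $\frac12$. Therefore
$$s_2(a_i,a_j)+s_2(b_i,b_j)\le s_2(a_i,b_j)+s_2(b_i,a_j).$$
This contradicts $\Delta_{s_2}(a_ib_i,b_ja_j)<0$.
\end{proof}

As in \cite{HK}, we now use a strict potential function to select a distribution that is supported on a chain.

\begin{lemma}\label{lem:nu}
For every $k$, the language $\Lambda$ has a $k$-ary fractional polymorphism $\nu$ whose support is a chain in the pointwise order, and such that $\{g(\bc)\mid g\in\supp\nu\}\in K$ for all $\bc\in D^k$.
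\end{lemma}
\begin{proof}
Identify the $k$-ary operations with $D^N$, where $N=|D|^k$, and let $\pi$ be the uniform distribution on the $k$ projections. Let $\nu$ minimise $s_N(\nu)$ subject to $\nu\in\PP(D^N)$ and
$$F(\nu)\le F(\pi)\qquad\text{for all }F\in\CC_N.$$
This is a finite linear program, because $\CC_N$ is finitely generated, and $\pi$ is feasible. For $f\in\Lambda$ and tuples $\ba^1,\dots,\ba^k$, the function $g\mapsto f(g(\ba^1,\dots,\ba^k))$ arises from $f$ by substituting variables, so it lies in $\CC_N$. Hence $\nu$ is a fractional polymorphism.

By linear programming duality there is $F\in\CC_N$ such that $\nu$ minimises $H:=s_N+F$ over all of $\PP(D^N)$. Thus $\supp\nu\subseteq\argmin H$. Since $H$ is strict, this set is a chain by \lemref{chain}.

For $\bc\in D^k$ put $u(a):=\min\{H(g)\mid g(\bc)=a\}$. For all sufficiently small $w\in\RR^D$, the function $g\mapsto H(g)+w(g(\bc))$ lies in $\CC_N$, and so $u+w\in\CC_1$. Hence $u$ is strict. Its minimisers include $g(\bc)$ for every $g\in\supp\nu$.
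\end{proof}

\subsection{Barycentres}
\begin{lemma}\label{lem:beta}
There is a continuous map $\beta:\PP(D)\to|K|$ that fixes $|K|$ pointwise and for which every $f\in\Lambda$ satisfies condition (c) of Theorem~\ref{thm:lovasz}.
\end{lemma}
\begin{proof}
{\bf Construction:}
Take $\nu$ from \lemref{nu} with $k=|D|$. For a list $X=(\ba^1,\dots,\ba^k)$ of tuples in $D^n$, let $e_X:=\frac1k\sum_j\delta_{\ba^j}$, and let $\nu_X$ be the distribution of $g(\ba^1,\dots,\ba^k)$ under $\nu$. For $\mu\in\PP(D^n)$, draw the members of $X$ independently from $\mu$ and put $T\mu:=\mathbb E\,\nu_X$. The map $T$ is continuous and commutes with taking marginals. Since $\mathbb E\,e_X=\mu$ and $f(\nu_X)\le f(e_X)$, we have $f(T\mu)\le f(\mu)$ for all $f\in\CC_n$.

Let $s\in\CC_n$ be strict, and choose $\eps_s>0$ such that $s+w\in\CC_n$ whenever $\|w\|_\infty\le\eps_s$. Then $(s+w)(e_X-\nu_X)\ge0$ for all these $w$, which means that $\eps_s\|e_X-\nu_X\|_1\le s(e_X-\nu_X)$. Taking expectations gives
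\begin{equation}\label{eq:step}
\eps_s\|\mu-T\mu\|_1\le\eps_s\,\mathbb E\|e_X-\nu_X\|_1\le s(\mu)-s(T\mu).
\end{equation}
Summing along the sequence $\mu,T\mu,T^2\mu,\dots$ shows that it converges to a fixed point $\mu^\infty$ of $T$, and that
\begin{equation}\label{eq:total}
\eps_s\|\mu-\mu^\infty\|_1\le s(\mu)-\min s.
\end{equation}
Applying \eqref{eq:step} to $\mu^\infty$, we get $e_X=\nu_X$ for every list $X$ from $\supp\mu^\infty$. The support of $\nu_X$ is a chain and $k\ge2$, so $\supp\mu^\infty$ is a chain. If $n=1$, one list can contain all of $\supp\mu^\infty$, and then \lemref{nu} gives $\supp\mu^\infty\in K$. So we can define $\beta(p):=p^\infty\in|K|$ for $p\in\PP(D)$.

For general $n$, the marginals of $\mu^\infty$ are $\beta(\mu_1),\dots,\beta(\mu_n)$. By \lemref{lambda}, every $f\in\CC_n$ satisfies
$$f^L(\beta(\mu_1),\dots,\beta(\mu_n))=f(\mu^\infty)\le f(\mu).$$

\noindent{\bf Continuity:}
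Let $x\in|K|$, and let $u$ be strict with $\supp x\subseteq\argmin u$. By \eqref{eq:total}, $\eps_u\|p-\beta(p)\|_1\le u(p)-u(x)$ for all $p\in\PP(D)$. Hence $\beta(x)=x$, and $\beta$ is continuous at $x$.

Now let $p\in\PP(D)$, and let $O$ be a neighbourhood of $x:=\beta(p)$. Choose an open neighbourhood $O'$ of $x$ in $\PP(D)$ with $\beta(O')\subseteq O$, and choose $j$ with $T^jp\in O'$. For all $p'$ close to $p$ we have $T^jp'\in O'$, and so $\beta(p')=\beta(T^jp')\in O$.
\end{proof}

\subsection{Convexity of the Lov\'asz Extension}
\begin{proof}[Proof of Theorem~\ref{thm:lovasz}]
For $\theta\in(0,1]$ define
$$g^\theta(a,b):=q_\theta\bigl(\beta(\tfrac12(\delta_a+\delta_b))\bigr).$$
These operations are idempotent, commutative and non-decreasing in $\theta$. The value at each pair of distinct labels changes at most $|D|-1$ times, so there are at most $1+(|D|-1)\binom{|D|}2\le|D|^3$ different operations. List them as $g_1\preceq\dots\preceq g_r$, and let $w_j$ be the measure of $\{\theta\mid g^\theta=g_j\}$.

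The equivalence of (a) and (b) is \eqref{eq:max}, and (a)$\Rightarrow$(c) is \lemref{beta}. For (c)$\Rightarrow$(d), take $\mu=(1-t)\lambda_\bx+t\lambda_\by$. By \lemref{lambda}, (e) is the case $\bx=\ba$, $\by=\bb$, $t=\frac12$ of (d). The functions that satisfy (e) therefore form a commutative language containing $\Lambda$. By maximality it equals $\Lambda$, so (e)$\Rightarrow$(a).
\end{proof}

The basic linear programming relaxation of a sum $\sum_lf_l$ chooses a distribution $p_i\in\PP(D)$ for each variable $i$. For each term it chooses a distribution $\mu^l$ on tuples whose marginals are the $p_i$ of the variables in that term. It minimises $\sum_lf_l(\mu^l)$.

\begin{corollary}\label{cor:round}
Let $\Lambda$ be a maximal core.
\begin{enumerate}
\item For sums of functions from $\Lambda$, the basic linear programming relaxation is exact.
\item A tuple $\ba$ minimises $f\in\Lambda$ if and only if $f(\ba)\le f(\bb)$ for all $\bb$ that are comparable with $\ba$ and satisfy $\{a_i,b_i\}\in K$ for all $i$.
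\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, draw one uniform $\theta$ and give each variable $i$ the label $q_\theta(\beta(p_i))$. By \lemref{lambda} and (c), the expected value of the $l$th term is at most $f_l(\mu^l)$.

For the second part, suppose that $f(\bc)<f(\ba)$, and put $x_i:=\beta((1-t)\delta_{a_i}+t\delta_{c_i})$ with $t>0$. Then $f^L(\bx)<f(\ba)$ by (d), so some $\bb\in\supp\lambda_\bx$ has $f(\bb)<f(\ba)$. For small $t$, continuity gives $x_i(a_i)>1-\frac1n$ for all $i$, and hence $\ba\in\supp\lambda_\bx$. Thus $\bb$ is comparable with $\ba$, and $\{a_i,b_i\}\subseteq\supp x_i\in K$.
\end{proof}

The second part is the counterpart, for all tractable cores, of Hirai's optimality criterion for L-convex functions \cite{Hirai16}.

\section{Small Domains}\label{sec:small}
Let $\Lambda$ be a maximal core, with $\prec$ and $K$ as in Section~\ref{sec:lovasz}. The space $|K|$ is a retract of a simplex, so it is contractible. As $K$ consists of chains, the Hasse diagram of $\prec$ is connected. Every covering pair of $\prec$ is an edge of $\Lambda$, so it belongs to $K$. Note also that reversing $\prec$ does not affect Definition~\ref{def:skew}.

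For $|D|=3$ this leaves a chain, or the order $0\prec a$, $0\prec b$. In the second case \eqref{eq:S2} has the form $s\,u(a)+t\,u(b)\ge(s+t)u(0)$. By \lemref{strict} there are strict functions with sets of minimisers $\{0,b\}$ and $\{0,a\}$, which gives $s,t>0$. If, say, $t\le s$, we obtain $\alpha$-bisubmodularity with $\alpha=t/s$. This recovers the classification in \cite{HKP}. The next case is as follows.

\begin{corollary}
A core on four labels is commutative if and only if, after naming the labels $0,1,2,3$, its functions are skew submodular for a skew order whose partial order is generated by one of the following six lists:
$$\begin{array}{l@{\qquad}l}
0\prec1\prec2\prec3; & 0\prec1\prec2,\ \ 0\prec3;\\
0\prec1,\ \ 2\prec1,\ \ 2\prec3; & 0\prec1\prec2,\ \ 1\prec3;\\
0\prec1,\ \ 0\prec2,\ \ 0\prec3; & 0\prec1\prec3,\ \ 0\prec2\prec3.
\end{array}$$
None of the six can be omitted.
\end{corollary}
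\begin{proof}
Sufficiency is \lemref{comm}. For necessity, pass to a maximal core. A connected Hasse diagram on four vertices is a path, a star or a 4-cycle. Up to renaming and reversal, the path gives three orders, the star two and the cycle two. The only one missing from the list has two minimal elements, both below two maximal ones. For this order $|K|$ would be a circle, which is not contractible.

It remains to show that each order $\prec$ in the list is needed. In the last case take the lattice distribution $m_{12}=\frac12(\delta_0+\delta_3)$. In the other cases the Hasse diagram is a tree, and we put $m_{ab}:=\frac12(\delta_{a'}+\delta_{b'})$, where $a'$ and $b'$ are the neighbours of $a$ and $b$ on the path between them. The squared distance to a fixed vertex of the tree then serves as $u_0$. In all six cases, the distance in the Hasse diagram to any label or any covering pair lies in $\CC_1$. So $\bigcup_n\CC_n$ is a commutative core, and by \lemref{strict} each covering pair is the set of minimisers of an interior point of $\CC_1$.

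Suppose that this language is also skew submodular for $(\prec',m')$. Interior points of $\CC_1$ are then strict for $(\prec',m')$, so every covering pair of $\prec$ is comparable in $\prec'$. Fix a covering pair $c\prec d$, and reverse $\prec'$ if necessary so that $c\prec'd$. If $a\prec'b$, then \eqref{eq:S1} for $s_2$ gives $\rho(a)<\rho(b)$. This holds for every injective $\prec$-increasing $\rho$, so $a\prec b$. Thus $\prec'$ is contained in $\prec$ and contains its covering pairs, and the two orders coincide.
\end{proof}

\end{document}
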